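# Ordered Solutions of the Stochastic Dynamic Traffic Assignment Problem: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper examines the theorem of Birge and Ho (1987) that nested decomposition finds an optimal solution of the linear relaxation of stochastic dynamic traffic assignment that has the ordered solution property. The theorem is false as stated: in a five-arc example, no such solution exists. A corrected theorem is given a short proof, assuming concave exit functions and convex costs whose slopes do not increase from one arc to the next. The algorithm always terminates, and the property can fail only on an arc that enters a route choice while future inputs are uncertain. This gives the full original conclusion for deterministic problems and for networks in which no arc enters a route choice. On every other acyclic network, that conclusion fails for some data.

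**Keywords:** stochastic programming, traffic assignment, nested decomposition, ordered solutions.

## 1. Introduction

The problem of routing time-varying traffic through congested arcs to one destination is nonconvex, because the exit flow of an arc is a nonlinear function of its volume. Merchant and Nemhauser [7] studied a piecewise linear model in which the only nonconvex constraint is the *ordered solution property* (OSP). Dropping OSP gives a linear program in which arcs may hold traffic back. They showed that, under an assumption on costs, some optimum of this program satisfies OSP. Ho [6] found such an optimum by successive linear optimizations. Carey [4] treated holding as a flow control and gave conditions under which it is not used. Como, Lovisari and Savla [5] and Schmitt and Lygeros [8] proved related exactness results for cell transmission models.

Birge and Ho [2] allowed random inputs and gave an algorithm, NDSTAP, based on the decomposition method of Birge [1]. Their Theorem 1 asserts that NDSTAP terminates finitely with a solution that satisfies OSP everywhere, and is therefore globally optimal. Our statements concern the report [2]. We have not examined the full text of the journal version [3].

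In this paper, we show that this theorem is false, so it cannot be proved at its stated strength. Traffic held before a fork can wait to learn which branch will be congested, and this can be strictly better than every OSP solution. Under the assumptions of Section 2, we prove that the theorem holds with this one exception. We also determine the acyclic networks on which the original statement is true.

The argument in [2] rests on one lemma of [7] and three of [6], which follow released traffic along all paths to the destination. We replace them with one explicit exchange: traffic released early waits on the next arc until the time at which it would have arrived there. Nothing farther downstream changes. The ideas of releasing held traffic and of maximizing exit flow come from [7] and [6]. The finiteness argument is the usual one for feasibility cuts, as in [1] and [2].

## 2. Multistage Program and Algorithm

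The *scenarios* form a finite tree over periods $0,\dots,N$. The root is $0$, and the leaves, called *terminal* scenarios, lie in period $N$. Scenario $l$ has probability $p_l>0$, immediate ancestor $a(l)$ if $l\ne0$, and a set $\mathcal D(l)$ of proper descendants. The network has no loops, no arc leaves the destination $n$, and every node has a path to $n$. The notation includes:

- $A(q)$, $B(q)$ = the arcs leaving and entering node $q$;
- $R_j\ge0$ = the initial volume on arc $j$;
- $F_l(q)\ge0$ = the external input at $q$ in scenario $l$;
- $d_{jl}$ = the traffic admitted to arc $j$ in scenario $l$;
- $g_j$, $h_{ij}$ = the exit function of arc $j$ and its cost function in period $i$.

Both functions are continuous and piecewise linear on a grid $0=c_j^1<\dots<c_j^{K-1}$, where $K=K(j)$. Their values at the grid points are $g_j^k$ and $h_{ij}^k$. Column $K$ describes the last, unbounded piece: $c_j^K=1$, and $g_j^K$, $h_{ij}^K$ are the last slopes. For scenario $l$ in period $i$, weights $\lambda_{jl}^k$ determine the volume, exit flow and cost

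$$x_{jl}=\sum_k c_j^k\lambda_{jl}^k,\qquad e_{jl}=\sum_k g_j^k\lambda_{jl}^k,\qquad H_{jl}=\sum_k h_{ij}^k\lambda_{jl}^k .$$

We write $H_l=\sum_jH_{jl}$ and use the following assumptions.

(A1) Volumes have no upper bound.

(A2) The last slope of $g_j$ is zero.

(A3) The slopes of $g_j$ on successive pieces strictly decrease.

(A4) (a) The slopes of $h_{ij}$ are nonnegative and nondecreasing. (b) If $j\in B(q)$ and $j'\in A(q)$, the last slope of $h_{ij'}$ is at most the first slope of $h_{ij}$.

(A5) $0\le g_j(x)\le x$.

These are the assumptions of [2], with (A4) read as a condition on slopes. There, (b) is imposed along simple paths to $n$. This is equivalent on acyclic networks. On networks with cycles, we require it for all consecutive arcs.

The problem SDTAP is to choose $y=\{y_l\}$, where $y_l=\{\lambda_{jl}^k,d_{jl}\}$, to minimize $\sum_lp_lH_l$ subject to

$$x_{j0}=R_j,\qquad x_{jm}=x_{jl}-e_{jl}+d_{jl}\quad\text{for } a(m)=l; \tag{1}$$

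$$\sum_{j\in A(q)}d_{jl}=F_l(q)+\sum_{j\in B(q)}e_{jl}\quad\text{for } q\ne n; \tag{2}$$

$$d_{jl}\ge0,\qquad\lambda_{jl}^k\ge0,\qquad\sum_{k<K(j)}\lambda_{jl}^k=1; \tag{3}$$

$$\text{for each }(j,l),\ \text{the positive weights lie in some set }\{\lambda_{jl}^k,\lambda_{jl}^{k+1}\}. \tag{OSP}$$

Let LP denote this program without OSP. Weights that satisfy (3) also satisfy

$$0\le e_{jl}\le g_j(x_{jl}),\qquad H_{jl}\ge h_{ij}(x_{jl}). \tag{4}$$

To see this, extend the piece of $g_j$ that contains $x_{jl}$ to a line. By (A3), this line lies strictly above the other grid values, and its slope is positive unless the piece is the last one. Summing with the weights gives $e_{jl}\le g_j(x_{jl})$, with strict inequality if OSP fails at $(j,l)$. The corresponding line for the convex function $h_{ij}$ gives the cost bound. Every volume $x\ge 0$ has *ordered* weights, that is, weights satisfying OSP, and these give exit flow $g_j(x)$ and cost $h_{ij}(x)$.

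Call the pair $(j,l)$ ***exposed*** if at least two arcs leave the head of $j$ and at least two terminal scenarios descend from $l$. The following lemma contains the exchange.

**Lemma 1.** Let $y$ be feasible for LP and violate OSP at a pair $(s,t)$ that is not exposed. Then there is a feasible $\bar y$, differing from $y$ only in $t$ and $\mathcal D(t)$, such that $\bar H_l\le H_l$ for all $l$ and $\sum_j\bar e_{jt}>\sum_je_{jt}$.

**Proof:** We release an extra amount $\delta=g_s(x_{st})-e_{st}>0$ from arc $s$ in scenario $t$. Arc $s$ then lacks an amount $\delta_l$, a fraction $\alpha_l$ of its volume, in each $l\in\mathcal D(t)$. These are defined by

$$\delta_l=\delta\ \text{ if }a(l)=t,\qquad \alpha_l=\delta_l/x_{sl},\qquad\delta_m=\delta_l-\alpha_le_{sl}\ \text{ if }a(m)=l, \tag{5}$$

with $0/0=0$. We have $0\le\delta_l\le x_{sl}$ throughout. This holds at the immediate descendants of $t$ because $\delta\le x_{st}-e_{st}$ by (A5). It passes from $l$ to $m$ because $\delta_m=\alpha_l(x_{sl}-e_{sl})$ and $0\le x_{sl}-e_{sl}\le x_{sm}$.

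Let $q$ be the head of $s$, and suppose first that $q\ne n$. For a vector $b$ indexed by $A(q)$, let $|b|$ be the sum of its entries. By (2), for each $l\in\mathcal D(t)$ we can choose $b_l$ with $0\le b_{jl}\le d_{jl}$ and $|b_l|=\alpha_le_{sl}$. The released traffic will wait on $A(q)$ and take the place of these admissions. For this we need nonnegative vectors $w$ and $w_l$, $l\in\mathcal D(t)$, with $|w|=\delta$, $|w_l|=\delta_l$ and

$$w_l=w\ \text{ if }a(l)=t,\qquad w_m=w_l-b_l\ \text{ if }a(m)=l. \tag{6}$$

If $A(q)$ is a single arc, take $w=\delta$ and $w_l=\delta_l$. Otherwise $\mathcal D(t)$ is a chain, because $(s,t)$ is not exposed. Choose the last vector in the chain (or $w$, if $t$ is terminal) to be any nonnegative vector with the required sum, and solve (6) backward. Each step adds $b_l\ge0$, and (5) gives the required sums. If $q=n$, then $A(q)$ is empty and these vectors are omitted.

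Obtain $\bar y$ from $y$ as follows.

- In $t$, give arc $s$ the ordered weights for $x_{st}$, and add $w_j$ to $d_{jt}$ for $j\in A(q)$.
- In $l\in\mathcal D(t)$, replace $\lambda_{sl}$ by $(1-\alpha_l)\lambda_{sl}+\alpha_l(1,0,\dots,0)$. For $j\in A(q)$, add $w_{jl}$ to $\lambda_{jl}^{K(j)}$ and subtract $b_{jl}$ from $d_{jl}$.

Constraint (3) is preserved. In $t$, no volume changes and the exit flow of $s$ rises by $\delta$. In $l\in\mathcal D(t)$, arc $s$ loses volume $\delta_l$ and exit flow $\alpha_le_{sl}$. Each $j\in A(q)$ gains volume $w_{jl}$ and, by (A2), keeps its exit flow. Hence, (1) follows from (5) and (6). The two sides of (2) change by equal amounts at $q$ and are unchanged at other nodes.

The cost in $t$ does not rise, by (4). For $l\in\mathcal D(t)$ in period $i$, let $\sigma\ge0$ be the first slope of $h_{is}$. By (4) and (A4a), arc $s$ saves

$$\alpha_l\,(H_{sl}-h_{is}(0))\ \ge\ \alpha_l\,\sigma x_{sl}=\sigma\delta_l .$$

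By (A4b), the cost on $A(q)$ rises by at most $\sigma\delta_l$. ■

Let $z_l=z_{a(l)}+H_l$, with $z_0=H_0$, be the cost accumulated through $l$. The objective is then $\sum_up_uz_u$, summed over terminal scenarios $u$. Fix an optimum of LP and let $\beta_u$ be its values of $z_u$. Define

$$P=\{y\text{ feasible for LP}:\ z_u(y)\le\beta_u\text{ for all terminal }u\}.$$

Every $y\in P$ is optimal for LP and has $z_u(y)=\beta_u$. For $\hat y\in P$, let $P_t(\hat y)$ consist of the members of $P$ that agree with $\hat y$ outside $\{t\}\cup\mathcal D(t)$.

**Corollary 1.** A maximizer of $G_t=\sum_je_{jt}$ over $P_t(\hat y)$ satisfies OSP at every pair $(s,t)$ that is not exposed.

**Proof:** Otherwise, Lemma 1 gives a member of $P_t(\hat y)$ with larger $G_t$. ■

The algorithm starts from the output of NDSP, the nested decomposition method of [1]. This output consists of an optimum of LP and, for each nonterminal $l$, finitely many linear cuts in $(y_l,\theta_l)$ that bound $\theta_l$ below. Every feasible $y$ satisfies these cuts when $\theta_l$ is the conditional expected cost of $\mathcal D(l)$ under $y$. We use nothing else about NDSP.

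Let $S_l$ be the following system in $(y_l,z_l,\theta_l)$, with the variables of $a(l)$ held fixed. It contains the constraints (1)–(3) on $y_l$, the equation for $z_l$, the NDSP cuts at $l$, and any cuts added to $l$ below. For terminal $l$, it also contains $\theta_l=0$ and $z_l\le\beta_l$.

**Algorithm NDSTAP** (Birge and Ho [2], in the present notation)

**0. Initialization.** Run NDSP. Its optimum is the first incumbent $\hat y$ and defines the $\beta_u$.

**1. Test.** Take the next scenario $t$, in order of period, and stop if none remains. If $\hat y_t$ satisfies OSP, repeat Step 1. Otherwise, begin a *pass* at Step 2.

**2. Setup.** Let $i$ be the period of $t$. Delete the cuts added to scenarios in $\mathcal D(t)$ during earlier passes.

**3. Maximize flow.** With the ancestors of $t$ fixed at $\hat y$, maximize $G_t$ subject to $S_t$ and

$$z_t+\theta_t\le\sum_u(p_u/p_t)\,\beta_u, \tag{7}$$

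where $u$ ranges over the terminal scenarios in $\{t\}\cup\mathcal D(t)$. The result is the trial solution at $t$. Set $i'=i+1$.

**4. Extend.** If $i'>N$, copy the trial solutions into $\hat y$ and go to Step 1. Otherwise, for each $m\in\mathcal D(t)$ in period $i'$, find a trial solution by minimizing $H_m+\theta_m$ subject to $S_m$, given the trial solution at $a(m)$. If all these systems are feasible, increase $i'$ by one and repeat Step 4. If not, add a cut to $a(m)$ for each infeasible $S_m$ and decrease $i'$ by one. Then go to Step 3 if $i'=i$, and repeat Step 4 otherwise.

Inequality (7) is constraint (8.3) of [2], evaluated at the incumbent with which the pass begins. To define the cuts, write all rows of $S_m$, including sign constraints, as $Mv\ge r-T\xi$. Here $v$ contains the variables of $m$, and $\xi=(y_{a(m)},z_{a(m)})$. If $S_m$ is infeasible at $\hat\xi$, Farkas' lemma gives an extreme ray $\pi$ of $\{\pi\ge0:\pi M=0\}$ with $\pi(r-T\hat\xi)>0$. The cut is $\pi T\xi\ge\pi r$, which $\hat\xi$ violates.

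**Theorem 1.** Under (A1)–(A5), NDSTAP stops after finitely many iterations of Steps 1 to 4. Its output is optimal for LP and satisfies OSP at every pair that is not exposed. In particular, the output is a global optimum of SDTAP if there is only one terminal scenario, or if no arc enters a node with two or more outgoing arcs.

**Proof:** Every $y\in P$, with its true values of $z_l$ and $\theta_l$, satisfies (7) and all the systems $S_l$. This is clear before any cut is added, and each added cut is a nonnegative combination of rows that already hold.

Consider a pass at $t$ that begins with $\hat y\in P$. The problem in Step 3 is a relaxation of maximizing $G_t$ over the nonempty set $P_t(\hat y)$. It is therefore always feasible, and it is bounded because (1)–(3) bound $y_t$.

Suppose that the pass never ends. It then adds infinitely many cuts. Among the scenarios that receive infinitely many, choose $l$ in the latest period. The systems of its immediate descendants eventually stop changing, so their extreme rays supply only finitely many distinct cuts. But whenever cuts are added to $l$, they exclude a trial solution that satisfies all previous cuts at $l$, so they are new. This is a contradiction.

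When the pass ends, each trial solution has been computed from the final trial solution of its immediate ancestor, and the bounds $z_u\le\beta_u$ hold. The new incumbent thus lies in $P_t(\hat y)$. It attains the value of a relaxation, so it maximizes $G_t$ over that set, and Corollary 1 applies. Later passes do not change the decision at $t$, and each scenario has at most one pass. This proves the first two statements. In the two special cases no pair is exposed, and an optimum of LP that satisfies OSP is optimal for SDTAP. ■

## 3. Counterexamples

The exception for exposed pairs cannot be removed. The first example has five nodes, destination $5$, and arcs

$$1=(1,2),\quad2=(2,3),\quad3=(2,4),\quad4=(3,5),\quad5=(4,5).$$

Let $N=5$, and let $g_j(x)=\min(x,1)$ and $h_{ij}(x)=x$ for all $i$ and $j$. Assumptions (A1)–(A5) hold, and the objective is the expected total time in the network. Initially, arc 1 carries one unit and the other arcs are empty. One of two equally likely scenarios is observed in period 1, and there is no later branching. In scenario I, three units enter at node 3 in period 1. In scenario II, they enter at node 4 instead. There are no other inputs.

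Under OSP, arc 1 releases its unit in period 0. The only choice is the share $\gamma\in[0,1]$ sent to arc 2, and it is made before the scenario is known. In LP, arc 1 can instead hold the unit in period 0, using weights $(1,0,1)$. It then releases the unit in period 1 toward the branch that received no input. Table 1 gives both solutions in scenario I.

**Table 1. Volumes on Arcs 1–5 in Scenario I**

| Period | OSP solution | Holding solution |
|---|---|---|
| 0 | $(1,0,0,0,0)$ | $(1,0,0,0,0)$ |
| 1 | $(0,\gamma,1-\gamma,0,0)$ | $(1,0,0,0,0)$ |
| 2 | $(0,0,0,3+\gamma,1-\gamma)$ | $(0,0,1,3,0)$ |
| 3 | $(0,0,0,2+\gamma,0)$ | $(0,0,0,2,1)$ |
| 4 | $(0,0,0,1+\gamma,0)$ | $(0,0,0,1,0)$ |
| 5 | $(0,0,0,\gamma,0)$ | $(0,0,0,0,0)$ |
| Cost | $9+3\gamma$ | $10$ |

By symmetry, the costs in scenario II are $9+3(1-\gamma)$ and $10$. Every OSP solution therefore has expected cost $21/2$, while the optimal value of LP is at most $10$. The scenario cost bounds in NDSTAP force its output to be optimal for LP, so the output violates OSP. **This disproves Theorem 1 of [2].**

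The faulty step in [2] is Lemma 1(c), which asserts that the repair of an OSP violation is independent of later decisions. Arc 4 discharges at most one unit per period, starting in period 2. Any solution that releases the unit in period 0 thus costs at least $9+3\gamma$ in scenario I, whatever is done later. Repairing the holding solution without raising a scenario cost therefore requires $\gamma\le1/3$ in scenario I and, by symmetry, $\gamma\ge2/3$ in scenario II.

The example does not depend on our reading of (A4). Add the constants $2,1,1,0,0$ to the five cost functions, and multiply the last columns of the five arcs by $3,2,2,1,1$. All objective values shift equally. The cost coefficients become $(2,3,3)$ on arc 1, $(1,2,2)$ on arcs 2 and 3, and $(0,1,1)$ on arcs 4 and 5. These satisfy the inequalities of (A4) exactly as printed in [2].

The next theorem shows that, among acyclic networks, the network condition in Theorem 1 is necessary as well as sufficient.

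**Theorem 2.** On an acyclic network, NDSTAP returns an OSP solution for all data satisfying (A1)–(A5) if and only if no arc enters a node with two or more outgoing arcs.

**Proof:** Sufficiency is part of Theorem 1. For necessity, let arc 1 enter $q$ and let arcs 2 and 3 leave $q$. We give data for which no optimum of LP satisfies OSP.

Take $N=4$ and $g_j(x)=\min(x,2)$ for all $j$. Let $R_1=2$, $R_2=4$ and $R_3=6$. Let $R_j=8$ on any other arc of $A(q)$, and $R_j=0$ elsewhere. The tree branches only in period 1, into two equally likely scenarios. The only input in scenario I is one unit at $q$ in period 1. The only input in scenario II is four units at $q$ in period 2.

Let $U$ be the set of arcs whose head is $q$ or has a path to $q$. The cost is $x$ on $U\cup\{2\}$ in period 2, $3x$ on $U\cup A(q)$ in period 4, and zero otherwise. Each of these two sets contains all arcs that precede its members, so (A4) holds. Since the network is acyclic, traffic that has left $A(q)$ incurs no further cost.

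In an OSP solution, arc 1 releases two units in period 0. Let $\gamma\le2$ of them go to arc 2. In period 2, this arc carries at least $\gamma$ in scenario I and exactly $\gamma$ in scenario II. During periods 0 to 3 of scenario II, it therefore discharges at most $6+\gamma$. Every other arc discharges at most $8$. If $A(q)$ has $\nu$ arcs besides 2 and 3, it receives $16+8\nu$ units, counting initial volumes, and discharges at most $14+\gamma+8\nu$. At least $2-\gamma$ units remain in period 4. The expected cost is thus at least

$$\gamma+\tfrac32(2-\gamma)\ge2 .$$

Now hold both units on arc 1 in period 0, using weights $(1,0,2)$, and use ordered weights everywhere else.

- In scenario I, send one unit to arc 2 and two units to arc 3 in period 1. Their volumes in periods 0 to 4 are $(4,2,1,0,0)$ and $(6,4,4,2,0)$.
- In scenario II, send two units to arc 2 in period 1, and two units to each of arcs 2 and 3 in period 2. Their volumes are $(4,2,2,2,0)$ and $(6,4,2,2,0)$.

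In both scenarios, $U$ carries no traffic from period 2 on, and $A(q)$ carries none in period 4. The scenario costs are $1$ and $2$, so the optimal value of LP is at most $3/2<2$. ■

## 4. Conclusion

This paper showed that the convergence theorem of [2] fails as stated, because holding traffic before a route choice can have value when inputs are uncertain. Under (A1)–(A5), one local exchange and the standard cut argument prove that NDSTAP terminates at an optimum of the linear relaxation with OSP at all pairs that are not exposed. The original conclusion follows for deterministic problems and for networks in which no arc enters a route choice, and it extends to no other acyclic network for all data. In the remaining cases, the output is still globally optimal if it passes a final OSP check. Otherwise, it is an optimal plan for the model in which traffic may be held at the exposed pairs.
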